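\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\tr{{\rm tr}}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\EE{\mathcal{E}}
\def\im{\operatorname{Im}}
\def\re{\operatorname{Re}}
\def\fin{\hfill$\square$\medskip}

\title{Generalized Gaussian Ensembles: the Exact Order of Convergence of the Statistical Distribution of Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

We consider $n$ eigenvalues with Dyson index $\beta$ and weight $|x|^{\beta\mu}e^{-\beta x^2/2}$. We compare their mean distribution, scaled by $1/\sqrt n$, with the generalized semi-circle law of parameter $\max(\mu,0)/n$. For all $n\ge1$, $\beta>0$ and $\mu>-1/\beta$, the Kolmogorov distance between the two is of exact order $\min\big(1,\frac1n+\frac1{n\beta}\big)$, with absolute constants. For fixed $\beta$ the total variation distance also tends to zero, uniformly in $\mu$. Again for fixed $\beta$, inside the support and away from the edges and the origin, we find the asymptotic of the density and the constant term of the mean counting function.

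\section{Introduction}

The semi-circle law (Wigner 1955 \cite{W}) describes the mean distribution of the eigenvalues of a large Gaussian Hermitian matrix. If the Gaussian density is multiplied by $|\det X|^{2\mu_n}$, with $\mu_n>0$ and $\mu_n/n\to c$, the mean distribution converges weakly to a law $\sigma_c$, whose support consists of two intervals when $c>0$. This is the main theorem of (Bouali 2014 \cite{B1}). It was extended to each fixed Dyson index $\beta>0$ in (Bouali 2014 \cite{B2}). Neither statement has a rate.

In this paper we determine the order of the error in that theorem, simultaneously in the three parameters $n,\beta,\mu$. No relation between them is assumed. Thus the gap at the origin may close at any speed, $\mu/n$ may tend to infinity, and $\beta$ may tend to zero or to infinity.

The closest earlier results are the following. The rate $1/n$ in Kolmogorov distance is known for the Gaussian and Laguerre unitary ensembles (G\"otze, Tikhomirov 2005 \cite{GT}). The case $\beta=2$ of our model is near to that work, because its density is a sum of two Laguerre densities in the variable $x^2$. This decomposition is not available for general $\beta$. For $\mu=0$ and fixed $\beta$, the bounds of (Najnudel, Vir\'ag \cite{NV}) give the rate $\sqrt{\log n}/n$. For $\mu=0$, the role of the condition $n\beta\to\infty$ is described in (Trinh \cite{Tr}). Optimal local laws for analytic potentials with a one-interval support are proved in (Bourgade, Mody, Pain 2022 \cite{BMP}) and, in the bulk with $\beta\to0$, in (Dworaczek Guera, Lambert, Peilen 2026 \cite{DLP}). For regular potentials with several intervals and fixed $\beta$, one has asymptotics of smooth linear statistics (Shcherbina 2013 \cite{S}), (Borot, Guionnet 2024 \cite{BG}), and bulk rigidity at scale $n^{-1+\e}$ (Li \cite{Li}). The constant term of the mean counting function of the limiting Airy$_\beta$ process was recently found in (Nikeghbali 2026 \cite{N}).

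In section 2 we state and prove the main theorem. We use the loop equations (Johansson 1998 \cite{J}), combined as in \cite{BMP}. In our model they contain an additional random term, the trace, which depends on how the eigenvalues are shared between the two intervals. We control it uniformly by comparing ensembles of $n$ and $n+1$ points through the FKG inequality. In section 3 we pass from distribution functions to densities, by an argument modelled on (Mermin 1968 \cite{Me}).

Let $H_n=Herm(n,\mathbb F)$, where $\mathbb F=\R,\mathbb C$ or $\mathbb H$, and let $\beta=\dim_\R\mathbb F$. For $\mu>-1/\beta$, the generalized Gaussian ensemble is the probability on $H_n$ proportional to
$$|\det X|^{\beta\mu}\,e^{-\frac\beta2\tr(X^2)}\,dX,$$
where $\det X$ is the product of the $n$ eigenvalues. The case $\beta=2$ is the ensemble of \cite{B1}.

\section{Statistical distribution of the eigenvalues}

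By Weyl's integration formula the eigenvalues have the joint density
\begin{equation}\label{q}
q(x)=\frac1{Z}\prod_{i=1}^nw(x_i)\prod_{i<j}|x_i-x_j|^\beta,\qquad w(x)=|x|^{\beta\mu}e^{-\beta x^2/2}.
\end{equation}
From now on $\beta>0$ is arbitrary, $\mu>-1/\beta$, and $\PP$, $\E$, $\|\cdot\|_2$ refer to (\ref{q}). The statistical distribution $\nu_n$ is defined by
$$\int_\R\varphi\,d\nu_n=\E\Big(\frac1n\sum_{i=1}^n\varphi(x_i)\Big).$$
It has an even density, continuous outside the origin, which we write $h/n$. By homogeneity,
\begin{equation}\label{m2}
\int_\R x^2\,\nu_n(dx)=\frac{n-1}2+\mu+\frac1\beta .
\end{equation}
Let $\widetilde\nu_n$ be the image of $\nu_n$ under $x\mapsto x/\sqrt n$. For $c\ge0$, let $\sigma_c$ be the probability with density
$$f_c(t)=\frac1{\pi|t|}\sqrt{(t^2-a_c^2)(b_c^2-t^2)}\quad\text{on }a_c<|t|<b_c,$$
where $a_c=\sqrt{1+c-\sqrt{1+2c}}$ and $b_c=\sqrt{1+c+\sqrt{1+2c}}$. The Kolmogorov distance $d_K$ between two probabilities is the uniform distance between their distribution functions.

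Our main result is the following.

\begin{theorem}\label{main}--- There is an absolute constant $C$ such that, for all $n\ge1$, $\beta>0$ and $\mu>-1/\beta$, with $c=\max(\mu,0)/n$,
$$\frac1C\min\Big(1,\frac1n+\frac1{n\beta}\Big)\le d_K(\widetilde\nu_n,\sigma_c)\le C\min\Big(1,\frac1n+\frac1{n\beta}\Big).$$
\end{theorem}

If $c_n\to c$, then $f_{c_n}\to f_c$ almost everywhere, hence in $L^1$ by Scheff\'e's lemma. So the theorem contains the weak convergence theorems of \cite{B1} and \cite{B2}, and Wigner's theorem for the Gaussian ensembles. It also shows that, for arbitrary admissible sequences $\beta_n$ and $\mu_n$, the distance tends to zero if and only if $n\beta_n\to\infty$.

We work without scaling, and put
$$m=\max(\mu,0),\qquad\delta=\min(\mu,0),\qquad\kappa=1+\frac1\beta,\qquad\gamma=1-\frac2\beta .$$
Then $|\delta|\le\kappa$ and $|\gamma|\le2\kappa$. The numbers $a=\sqrt n\,a_c$ and $b=\sqrt n\,b_c$ satisfy
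$$ab=m,\qquad b-a=\sqrt{2n},\qquad b^2\ge n+m.$$
Define
$$u(x)=x-\frac mx,\qquad\rho(x)=\sqrt n\,f_c\Big(\frac x{\sqrt n}\Big)=\frac1\pi\sqrt{\big(2n-u(x)^2\big)_+},$$
$$\EE(x)=\int_x^\infty\big(h(t)-\rho(t)\big)dt,\qquad\Lambda=\sup_{x\in\R}|\EE(x)|=n\,d_K(\widetilde\nu_n,\sigma_c).$$
The theorem says that $\Lambda\asymp\min(n,\kappa)$. Throughout this section $C$, and the constants in $O(\cdot)$ and $\asymp$, are absolute. The value of $C$ may change from line to line.

\subsection{Correlation inequalities method}

The purpose of this subsection is to bound the trace $T=x_1+\cdots+x_n$. Here the points are arranged in increasing order. For a weight $v\ge0$ on $\R$, let $\PP_n^v$ be the probability on $\R^n$ with density proportional to
$$\prod_{i=1}^nv(x_i)\prod_{i<j}(x_j-x_i)_+^\beta,$$
and let $\E_n^v$ be its expectation. A function on $\R^n$ is called increasing if it is nondecreasing in each variable.

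\begin{proposition}\label{fkg}--- Let $F$ and $H$ be increasing, with $F$, $H$, $FH$ integrable. Then
$$\E_n^v(FH)\ge\E_n^v(F)\,\E_n^v(H).$$
In particular, if $v$ is supported in $[-R,R]$ and $\phi\ge0$ is nondecreasing on $[-R,R]$, then $\E_n^{v\phi}(T)\ge\E_n^v(T)$ whenever both sides are defined. The inequality is reversed if $\phi$ is nonincreasing.
\end{proposition}
{\bf Proof.}--- The FKG inequality (Karlin, Rinott 1980 \cite{KR}) gives the first assertion for every probability density $p$ on $\R^n$ such that $p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)$. This condition is stable under products. It is an equality for a function of one coordinate, and it holds for $(x_j-x_i)_+^\beta$ because $t\mapsto t_+^\beta$ is log-concave. (For $\beta$-ensembles this observation appears in \cite{BKM}.) For the other assertions take $F=T$ and $H=\pm\prod_i\phi(x_i)$.\fin

The next lemma requires no regularity of the weight. Variance estimates for linear statistics of $\beta$-ensembles have also been obtained, by means of Lorentzian polynomials, in (Zhang 2026 \cite{Z}).

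\begin{lemma}\label{var}--- For every nonzero integrable weight $v$ supported in $[-R,R]$, and every $n$, the variance of $T$ under $\PP_n^v$ is at most $16\kappa R^2$.
\end{lemma}
{\bf Proof.}--- Put $\tau=\min(\beta,1)$, $\lambda=\tau/(2R)$ and $\psi(t)=\log\E_n^v(e^{tT})$. The function $\psi$ is convex, and $\psi'(t)$ is the mean of $T$ for the weight $v(x)e^{tx}$.

Under $\PP_{n+1}^v$, given $x_1=y$, the other points form the ensemble of $n$ points with weight $v(x)(x-y)_+^\beta$. Since $\beta/(x-y)\ge\lambda$ for $-R\le y<x\le R$, the function $(x-y)_+^\beta e^{-\lambda x}$ is nondecreasing on $[-R,R]$. Proposition \ref{fkg} gives
$$\E_{n+1}^v(x_2+\cdots+x_{n+1})\ge\psi'(\lambda).$$
Conditioning on the largest point, we find in the same way
$$\E_{n+1}^v(x_1+\cdots+x_n)\le\psi'(-\lambda).$$
By subtraction, $\psi'(\lambda)-\psi'(-\lambda)\le2R$. By convexity, $\psi(\pm\lambda)\mp\lambda\psi'(0)\le2R\lambda=\tau$. Therefore
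$$1+\frac{\lambda^2}2{\rm Var}(T)\le\E_n^v\cosh\big(\lambda(T-\E_n^vT)\big)\le e^\tau\le1+2\tau,$$
and ${\rm Var}(T)\le16R^2/\tau\le16\kappa R^2$.\fin

\begin{proposition}\label{trace}--- For the ensemble (\ref{q}), $\E(T)=0$ and $\|T\|_2\le C\kappa b$.
\end{proposition}
{\bf Proof.}--- The mean vanishes by symmetry. Let $M=\max_i|x_i|$.

{\bf First step.} We show that $\E(T^2)\le17\kappa\,\E(M^2)$. We may suppose $n\ge2$. Let $w_R$ be the restriction of $w$ to $[-R,R]$. Given $x_n=M=R$, the other points form the ensemble of $n-1$ points with weight $w_R(x)(R-x)^\beta$. Let $e_R$ be the conditional mean of their sum. Since $w_R$ is even, proposition \ref{fkg} gives $e_R\le0$.

For $y<R$, the ratio $(y-x)_+^\beta/(R-x)^\beta$ is nonincreasing in $x$. Hence, conditioning $\PP_n^{w_R}$ on its largest point $y$,
$$e_R\ge\E_n^{w_R}(x_1+\cdots+x_{n-1})=-\E_n^{w_R}(x_n)\ge-R.$$
So the conditional mean of $T$ lies in $[0,R]$. By lemma \ref{var} its conditional variance is at most $16\kappa R^2$. The case $x_1=-M$ is symmetric, and the claim follows.

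{\bf Second step.} We show that $\E(M^2)\le C\kappa b^2$. The function
$$H(x)=\prod_i(x_i)_+\prod_{i<j}(x_i+x_j)_+^\beta$$
is increasing. By symmetry and proposition \ref{fkg},
$$\E(M^2)\le2\,\E_n^w\big((x_n)_+^2\big)\le2\,\frac{\E_n^w(x_n^2H)}{\E_n^w(H)}.$$
Under the probability proportional to $H\,d\PP_n^w$, the variables $y_i=\beta x_i^2$ have a density proportional to $\prod_iy_i^{\beta\mu/2}e^{-y_i/2}\prod_{i<j}|y_i-y_j|^\beta$. By (Dumitriu, Edelman 2002 \cite{DE}) they are distributed as the eigenvalues of $BB^t$, where $B$ is bidiagonal with independent $\chi$ entries. The degrees of freedom are $\beta(\mu+k)+2$, $0\le k<n$, on the diagonal, and $\beta k$, $1\le k<n$, below it. All are at most $k_0=\beta(n+m)+2$.

Now $\|B\|\le2\max|B_{ij}|$, and $e^{\chi_k^2/4}$ has mean $2^{k/2}$. By Jensen's inequality the mean of $\max B_{ij}^2$ is at most $4\log(2n\,2^{k_0/2})$. Thus
$$\E(M^2)\le\frac{32}\beta\Big(\log(2n)+\frac{k_0}2\Big)\le C\kappa(n+m)\le C\kappa b^2 .$$
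The two steps prove the proposition.\fin

\subsection{Loop equations method}

Let $z=x+i\eta$ with $\eta>0$. Then $u=u(z)=z-m/z$ has imaginary part $\eta(1+m/|z|^2)>0$. Define $s=s(z)$ and $g=g(z)$ by
$$s^2=u^2-2n=\frac{(z^2-a^2)(z^2-b^2)}{z^2},\qquad\im s>0,\qquad g=u-s.$$
The function $g$ is the Cauchy transform of the semi-circle density $\frac1\pi\sqrt{(2n-t^2)_+}$, evaluated at $u(z)$. So it is bounded, $\im g<0$, $zg(z)\to n$ as $z\to i\infty$, and $\im g(x+i0)=-\pi\rho(x)$ for $x\neq0$. It follows that
$$g(z)=\int_\R\frac{\rho(t)}{z-t}\,dt,\qquad|\im g|=\im s-\im u\le|s|.$$

\begin{lemma}\label{geo}--- The function $s$ has the following properties.
\begin{enumerate}
\item For all $z$ in the upper half-plane, $\eta(1+m/|z|^2)\le|s|$ and $b\eta\le2|zs|$.
\item If $a\le x\le b$, then $\im s(z')\ge\frac14|s(z')|$ whenever $|z'-z|\le\eta/2$.
\item If $a\le x\le b$ and $\eta\le\eta'$, then $|s(x+i\eta)|\le\sqrt2\,|s(x+i\eta')|$.
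\item If $a<x<b$ and $d=\min(x-a,b-x)$, then $|s(z')|\asymp\rho(x)$ and $|s'(z')/s(z')|\le C/d$ for $|z'-x|\le d/2$, $\im z'\ge0$.
\end{enumerate}
\end{lemma}
{\bf Proof.}--- 1) The first inequality follows from $\im u\le\im s$. For the second we may suppose $x\ge0$. Then $|z+b|\ge b$ and $|z-a|\ge\eta$. Both $|z+a|$ and $|z-b|$ are at least $\eta$, and one of them is at least $b/2$. Hence $|zs|^2\ge b^2\eta^2/2$.

2) Write $s^2=(z^2-b^2)(1-a^2/z^2)$. The first factor has its argument in $]\pi/2,\pi]$ and the second in $[0,\pi/2[$. So $\arg s(z)\in[\pi/4,3\pi/4]$. The functions $\arg s$ and $\pi-\arg s$ are positive and harmonic in the upper half-plane. By Harnack's inequality both are at least $\pi/12$ at $z'$, and $\sin(\pi/12)>1/4$.

3) We have
$$|s|^2=|z-b|\,|z+b|\,\frac{|z-a|}{|z|}\,\frac{|z+a|}{|z|}.$$
The first three factors are nondecreasing in $\eta$, and the last lies in $[1,2]$.

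4) We have $|s(x)|=\pi\rho(x)$, and the zeros and poles of the rational function $s^2$ are at distance at least $d$ from $x$.\fin

\begin{lemma}\label{ibp}--- Let $\xi:\R\to\mathbb C$ and $F:\R^n\to\mathbb C$ be bounded $C^1$ functions with bounded derivatives, and suppose $\xi(0)=0$. Put
$$A_\xi=\sum_i\xi'(x_i)+\beta\sum_{i<j}\frac{\xi(x_i)-\xi(x_j)}{x_i-x_j}-\beta\sum_i\Big(x_i-\frac\mu{x_i}\Big)\xi(x_i).$$
Then $\E(FA_\xi)=-\E\big(\sum_i\xi(x_i)\,\partial_iF\big)$.
\end{lemma}
{\bf Proof.}--- By linearity we may take $\xi$ real. In $\int Fq\,dx$ substitute $x_i+t\xi(x_i)$ for each $x_i$, and differentiate at $t=0$. The singular factors of $q$ are multiplied by powers of $1+t\xi(x_i)/x_i$ and of $1+t\frac{\xi(x_i)-\xi(x_j)}{x_i-x_j}$. These quotients are bounded, so one can differentiate under the integral.\fin

Introduce the random functions
$$G(z)=\sum_{i=1}^n\frac1{z-x_i},\qquad W=u-G,\qquad D=G-g=s-W,$$
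$$P=G^2-2uG+2n=W^2-s^2=D^2-2sD.$$
Since $\im u>0$,
\begin{equation}\label{ward}
\sum_i\frac\eta{|z-x_i|^2}=-\im G\le\im W\le|W|.
\end{equation}
We apply lemma \ref{ibp} to $\xi(t)=\frac1{z-t}-\frac1z$. The three sums in $A_\xi$ are respectively $-G'$, $\frac12(G^2+G')$ and $(z-\mu/z)G-n-T/z$. Therefore
\begin{equation}\label{loop}
\E\big(F\,(P+Y)\big)=-\frac2\beta\,\E\Big(\sum_i\xi(x_i)\,\partial_iF\Big),\qquad Y=\gamma G'+\frac{2(T+\delta G)}z .
\end{equation}
The choice $F=\overline P$ in the next proof comes from \cite{BMP}.

\begin{proposition}\label{local}--- For all $z$ in the upper half-plane,
$$\|W(z)\|_2\le C\Big(|s|+\frac\kappa\eta\Big).$$
If moreover $\im s\ge|s|/4$, then $\|D(z)\|_2\le C\kappa/\eta$.
\end{proposition}
{\bf Proof.}--- Put $\e=\kappa/\eta$ and $p=\|P\|_2$. Note that $\|W\|_2^2\le p+|s|^2$.

By (\ref{ward}), $|G'|\le|W|/\eta$. By proposition \ref{trace} and lemma \ref{geo}(1), $\|T/z\|_2\le C\e|s|$. If $\delta\ne0$, then $u=z$, and $|G/z|\le1+|W|/\eta\le(|s|+|W|)/\eta$. Hence
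$$\|Y\|_2\le C\e\,(p+|s|^2)^{1/2}.$$
Take $F=\overline P$ in (\ref{loop}). We have $|\xi|\le2/\eta$ and $|\partial_iF|=2|W|\,|z-x_i|^{-2}$. Using (\ref{ward}) again,
$$p^2\le p\,\|Y\|_2+\frac8{\beta\eta^2}\|W\|_2^2 .$$
This gives $p^2\le C\e^2(p+|s|^2)$, and so $p\le C(\e|s|+\e^2)$. The bound for $W$ follows.

Suppose $\im s\ge|s|/4$. Since $\im W>0$, we have $|W+s|\ge|s|/4$, and then $|D|\le|W+s|+2|s|\le9|W+s|$. As $|P|=|D|\,|W+s|$, we obtain
$$|D|\le\frac{4|P|}{|s|}\qquad\text{and}\qquad|D|^2\le9|P|.$$
We conclude by the first inequality if $|s|\ge\e$, and by the second if $|s|<\e$.\fin

For the mean of $D$ one can do better. Consider the Poisson integral of $\EE$,
\begin{equation}\label{poisson}
\Phi(z)=\frac1\pi\int_\R\frac{\eta\,\EE(t)}{(x-t)^2+\eta^2}\,dt=\frac1\pi\int_\R\arg(z-t)\big(h(t)-\rho(t)\big)dt,
\end{equation}
and the function
$$L(z)=\frac\gamma2\log\frac{u+s}{2s}+\delta\log\frac{u+s}{2u}.$$
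The logarithms are principal values. Since $u$, $s$ and $u+s$ lie in the upper half-plane, $L$ is holomorphic and $|\im L|\le2\pi\kappa$.

\begin{proposition}\label{mean}--- For $a\le x\le b$ and $\eta>0$,
$$\big|\pi\Phi(z)-\im L(z)\big|\le\frac{C\kappa^2}{\eta\,|s(z)|}.$$
\end{proposition}
{\bf Proof.}--- Take $F=1$ in (\ref{loop}). Since $\E(T)=0$,
$$2s\,\E(D)=\gamma g'+\frac{2\delta g}z+\E(D^2)+\gamma\,\E(D')+\frac{2\delta}z\,\E(D).$$
By lemma \ref{geo}(2) and proposition \ref{local}, $\|D\|_2\le C\kappa/\eta$ on the disc of centre $z$ and radius $\eta/2$. Cauchy's inequality gives $|\E(D'(z))|\le C\kappa/\eta^2$. So the last three terms are $O(\kappa^2/\eta^2)$.

From $ss'=uu'$ we get $(\log(u+s))'=u'/s$. Recalling that $u=z$ when $\delta\neq0$, we find
\begin{equation}\label{Lprime}
L'=\frac\gamma2\,\frac{u'-s'}s+\delta\Big(\frac1s-\frac1z\Big)=\frac{\gamma g'}{2s}+\frac{\delta g}{zs}.
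\end{equation}
Thus $|\E(D)-L'|\le C\kappa^2/(\eta^2|s|)$. The function $\pi\Phi-\im L$ tends to $0$ as $\eta\to\infty$, and its derivative in $\eta$ is $\re(\E(D)-L')$. It remains to integrate from $\eta$ to $\infty$, using lemma \ref{geo}(3).\fin

{\bf Proof of theorem \ref{main}: upper bound.}--- We remove the smoothing in (\ref{poisson}) by the device of (Pleijel 1963 \cite{Pl}). Let $a\le x\le b$. For $t\ne x$ put $\alpha=\arctan\frac\eta{x-t}$. Then
$$\Big|\arg(z-t)-\pi{\bf1}_{\{t>x\}}-\re\frac\eta{z-t}\Big|=|\alpha-\sin\alpha\cos\alpha|\le\pi\sin^2\alpha=\frac{\pi\eta^2}{|z-t|^2}.$$
Integrating with respect to $h$ and to $\rho$, we obtain
$$\big|\pi\Phi(z)-\pi\EE(x)-\eta\re\E(D)\big|\le\pi\eta\big(|\im\E(G)|+|\im g|\big)\le\pi\eta\big(2|s|+|\E(D)|\big).$$
With propositions \ref{local} and \ref{mean}, this gives
$$|\EE(x)|\le C\Big(\kappa+\eta|s|+\frac{\kappa^2}{\eta|s|}\Big).$$
By lemma \ref{geo}(3), the continuous function $\eta\mapsto\eta|s(x+i\eta)|$ tends to $0$ at $0$ and to infinity at infinity. Choosing $\eta|s|=\kappa$ yields $|\EE|\le C\kappa$ on $[a,b]$.

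The function $\EE$ is odd, it is monotone on $[0,a]$ and on $[b,\infty[$, and it vanishes at $0$ and at infinity. Hence $\Lambda\le C\kappa$. The bound $\Lambda\le n$ is trivial.\fin

{\bf Proof of theorem \ref{main}: lower bound.}--- We begin with some facts about the edge $b$. We have $u(b)=\sqrt{2n}$, and $|u'(z)|\le2$ for $|z|\ge\sqrt m$. On $]\sqrt m,\infty[$ we have $u\ge0$ and $u'\ge1$. If $0<\ell\le\sqrt{n/2}$, then $b-\ell\ge(a+b)/2\ge\max(\sqrt m,\ell)$. Consequently $\pi^2\rho(y)^2\ge\sqrt{2n}\,(b-y)$ on $[b-\ell,b]$, and
\begin{equation}\label{edge}
\int_{b-\ell}^bh(y)\,dy\ge\frac2{3\pi}(2n)^{1/4}\ell^{3/2}-2\Lambda .
\end{equation}

{\bf First step: $\beta\notin[1,4]$ and $n/\kappa$ large.} Here $|\gamma|\ge2\kappa/5$. Let $z=b+it\sqrt{2n}$ with $0<t\le1/4$, and $\zeta=1+a/z$. Then $1\le|\zeta|\le2$, $|\arg\zeta|\le t$, and
$$u=\sqrt{2n}\,(1+it\zeta),\qquad s^2=2n\,it\zeta\,(2+it\zeta).$$
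It follows that $\eta|s|\asymp nt^{3/2}$, that $\arg s=\pi/4+O(t)$, and that $\arg u$ and $\arg(u+s)$ are $O(\sqrt t)$. So $\im L=-\pi\gamma/8+O(\kappa\sqrt t)$. By (\ref{poisson}) and proposition \ref{mean},
$$\Lambda\ge|\Phi(z)|\ge\kappa\Big(\frac1{20}-C\sqrt t-\frac{C\kappa}{nt^{3/2}}\Big).$$
Fix $t$ small. We get an absolute constant $C_0\ge3$ such that $\Lambda\ge\kappa/40$ when $n\ge C_0\kappa$.

{\bf Second step: $\beta\in[1,4]$ and $n\ge3$.} Here $\kappa\le2$, and we must show $\Lambda\ge1/C$. We may suppose $\Lambda\le1/10$. Arrange the points in increasing order, and put $\ell=\sqrt2\,n^{-1/6}$ and $z=b+\ell+i\ell$. Then $|s|^2\le C\ell\sqrt n\le C/\ell^2$, so that $\|\ell W(z)\|_2\le C$ by proposition \ref{local}.

Let $N$ be the number of points in $]b-\ell,b]$. By (\ref{edge}), $\E(N)\ge1/5$. By (\ref{ward}), $N\le5\ell|W(z)|$. Hence, for an absolute $\e_1>0$,
$$\PP(x_n>b-\ell)\ge\frac{\E(N)^2}{\E(N^2)}\ge2\e_1 .$$
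The variable
$$V=\ell\,\Big|u(z)-\sum_{j<n}\frac1{z-x_j}\Big|\le\ell|W(z)|+1$$
depends only on $x_1,\ldots,x_{n-1}$. There is an absolute $K$ with $\PP(V>K)\le\e_1$.

Given $x_1,\ldots,x_{n-1}$, the density $p(y)$ of $x_n$ is proportional to $w(y)\prod_{j<n}(y-x_j)_+^\beta$. Let $\max(x_{n-1},b-\ell)<y\le b+\ell$. Then
$$\frac1{y-x_j}\ge\re\frac1{z-x_j},\qquad|u(y)-u(z)|\le5\ell\le\frac{10}\ell,\qquad\frac{|\delta|}y\le\frac1\ell,$$
and therefore
$$(\log p)'(y)=\beta\Big(\sum_{j<n}\frac1{y-x_j}-u(y)+\frac\delta y\Big)\ge-\frac{4(V+11)}\ell .$$
So on $\{V\le K\}$ we have $p(y+\ell)\ge\e_2\,p(y)$ for all $y\in\,]b-\ell,b]$, where $\e_2=e^{-4(K+11)}$. Integrating,
$$\PP(x_n>b)\ge\e_2\,\PP(b-\ell<x_n\le b,\ V\le K)\ge\e_2\big(\e_1-\PP(x_n>b)\big).$$
Thus $\Lambda\ge\EE(b)\ge\PP(x_n>b)\ge\e_1\e_2/2$.

{\bf Third step: $n<C_0\kappa$ and $\beta$ large.} Suppose $\beta\ge\beta_0\ge4$. Then $n\le2C_0$, and it suffices to show $\Lambda\ge1/C$.

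If $\mu<0$, then $b^2=2n$ and $\int y^2\rho(y)\,dy=n^2/2$. By (\ref{m2}),
$$\frac n4\le\int_\R\min(y^2,b^2)\big(\rho(y)-h(y)\big)dy=-4\int_0^by\,\EE(y)\,dy\le4n\Lambda .$$
If $\mu\ge0$, condition the ordered points on the most probable number of negative points. This event is a convex set of probability at least $1/(n+1)$, on which the Hessian of $-\log q$ is at least $\beta I_n$. By the inequality of (Brascamp, Lieb 1976 \cite{BL}), each coordinate then has conditional variance at most $1/\beta$. So some interval of length $4/\sqrt\beta$ has $h$-mass at least $\frac3{4(n+1)}$. Its $\rho$-mass is at most $\frac4\pi\sqrt{2n/\beta}$. If the absolute constant $\beta_0$ is large enough, we get $\Lambda\ge\frac1{4(n+1)}\ge1/C$.

{\bf Fourth step: $n<C_0\kappa$ and $\beta<\beta_0$.} Here $\beta n\le C$, and we must show $\Lambda\ge n/C$. Put $\ell=\sqrt{n/2}$, $I=[b-\ell,b]$ and $I'=[b,b+\ell]$. For every real $t$,
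$$\frac1\ell\int_{I'}\log|y-t|\,dy\ge\log(\ell+|b-t|)-C\ge\max_{y\in I}\log|y-t|-C.$$
Indeed, after an affine change of variable, the first inequality follows from the boundedness of $\int_0^1\log|y-t|\,dy-\log(1+|t|)$. By Jensen's inequality, for any real $x_2,\ldots,x_n$,
$$\frac1\ell\int_{I'}\prod_{j\ge2}|y-x_j|^\beta dy\ge e^{-C\beta n}\max_{y\in I}\prod_{j\ge2}|y-x_j|^\beta .$$
On $I\cup I'$ we have $|(\log w)'|\le2\beta\sqrt{2n}+1/\ell$, so $\log w$ varies there by at most $4\beta n+2$. Integrating over $x_2,\ldots,x_n$ in (\ref{q}), we conclude that $\int_Ih\le C\int_{I'}h\le C\Lambda$. On the other hand $\int_Ih\ge n/7-2\Lambda$ by (\ref{edge}). Hence $\Lambda\ge n/C$.

The four steps cover all values of the parameters.\fin

\section{Asymptotic of the density}

In this section $\beta$ is fixed. For $a<x<b$ put
$$r(x)=\rho(x)\min(x-a,b-x),\qquad\theta(x)=\arccos\frac{u(x)}{\sqrt{2n}}.$$
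Up to a constant factor, $r(x)$ is the $\rho$-mass between $x$ and the nearer of the points $a$ and $b$. Negative values of $x$ are covered by symmetry.

\begin{theorem}\label{dens}--- For each $\beta>0$ there is a constant $C_\beta\ge2$ such that the following holds for all $n\ge2$ and $\mu>-1/\beta$, with $c=\max(\mu,0)/n$.
\begin{enumerate}
\item If $a<x<b$ and $r(x)\ge C_\beta$, then
$$\Big|\frac{h(x)}{\rho(x)}-1\Big|\le\frac{C_\beta}{(\log r(x))^{1/4}}.$$
\item For the same $x$,
$$\Big|\EE(x)-\Big(\frac1\beta-\frac12\Big)\Big(\frac12-\frac{\theta(x)}\pi\Big)-\min(\mu,0)\frac{\theta(x)}\pi\Big|\le\frac{C_\beta}{(\log r(x))^{1/12}}.$$
\item The total variation norm of $\widetilde\nu_n-\sigma_c$ is at most $C_\beta(\log n)^{-1/4}$.
\end{enumerate}
\end{theorem}

In particular, if $\mu_n/n\to c\in[0,\infty[$, the density of $\widetilde\nu_n$ converges to $f_c$ in $L^1(\R)$, and uniformly on compact subsets of $\{a_c<|t|<b_c\}$. As $\theta\to0$ the correction in (2) tends to $\frac1{2\beta}-\frac14$, the constant obtained for the Airy$_\beta$ process in \cite{N}. For $\mu=0$ it is the tail function of the signed measure found for smooth test functions in \cite{J}. We do not claim that the logarithmic rates are optimal.

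From now on the constants may depend on $\beta$. The proof rests on one further estimate.

\subsection{An inequality of Mermin type}

The idea, as in \cite{Me}, is to translate the points near $x$ by a vector field which decreases to zero over many scales. Fix $x\in\,]a,b[$ with $r=r(x)$ large, and put
$$\rho_0=\rho(x),\qquad d=\min(x-a,b-x),\qquad J=\big\lfloor\tfrac12\log_2r\big\rfloor,\qquad t_k=2^{-k}d.$$
Then $\rho_0t_J\ge\sqrt r$. Fix a smooth function $\chi:\R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Define
$$\xi_k(y)=\chi\Big(\frac{y-x}{t_k}\Big),\qquad\xi=\frac1J\sum_{k=1}^J\xi_k .$$
The function $\xi$ equals $1$ for $|y-x|\le t_J/2$. It vanishes near $0$, since $d\le x$.

Let $N(t)$ be the number of points in $[x-t,x+t]$, and let $S(t)=-\im G(x+it)$. By (\ref{ward}), proposition \ref{local} and lemma \ref{geo}(4), for $1/\rho_0\le t\le d/2$,
\begin{equation}\label{count}
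\|S(t)\|_2\le C\rho_0,\qquad\|N(t)\|_2\le2t\,\|S(t)\|_2\le C\rho_0t.
\end{equation}
Parts (1) and (4) of lemma \ref{geo}, at the point $x+id/2$, also give
\begin{equation}\label{uprime}
1+\frac m{x^2}\le\frac{C\rho_0}d .
\end{equation}

\begin{lemma}\label{mw}--- For this function $\xi$, $\E(A_\xi^2)\le C\rho_0^2/J$.
\end{lemma}
{\bf Proof.}--- Let $Q(y,y')=\frac{\xi(y)-\xi(y')}{y-y'}$, with $Q(y,y)=\xi'(y)$, and define $Q_k$ from $\xi_k$ in the same way. Differentiation gives $\sum_i\xi(x_i)\partial_iA_\xi=A_{\xi\xi'}-U$, where
$$U=\sum_i\xi'(x_i)^2+\beta\sum_{i<j}Q(x_i,x_j)^2+\beta\sum_i\Big(1+\frac\mu{x_i^2}\Big)\xi(x_i)^2 .$$
By lemma \ref{ibp}, $\E(A_{\xi\xi'})=0$. The same lemma with $F=A_\xi$ then gives $\E(A_\xi^2)=\E(U)$.

By (\ref{count}) and (\ref{uprime}), the mean of the last sum in $U$ is at most
$$\frac{C\rho_0}{dJ^2}\sum_{k,l=1}^J\E\big(N(t_{\max(k,l)})\big)\le\frac{C\rho_0^2}{J^2}.$$
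For the other two sums put $z_k=x+it_k$. We have
$$|Q_k(y,y')|\le\frac{Ct_k}{|z_k-y|\,|z_k-y'|}.$$
Indeed, suppose $|y-x|\le|y'-x|$. Then $Q_k=0$ unless $|y-x|\le t_k$. In that case use $|Q_k|\le C/t_k$ if $|y'-x|\le2t_k$, and $|Q_k|\le2/|y'-x|$ otherwise. Next, for $k\le l$,
$$\frac1{|z_k-y|\,|z_l-y|}\le\frac C{t_k}\sum_{p=k}^l\frac{t_p}{|z_p-y|^2}.$$
To see this, keep only the term $p=k$ if $|y-x|\ge t_k$, the term $p=l$ if $|y-x|\le t_l$, and otherwise a term with $t_p\le|y-x|\le2t_p$. These two inequalities and (\ref{count}) give
$$\E\sum_{i,j}|Q_kQ_l|(x_i,x_j)\le C\,\frac{t_l}{t_k}\,\Big\|\sum_{p=k}^lS(t_p)\Big\|_2^2\le C\rho_0^2\,2^{k-l}(l-k+1)^2 .$$
Summing over $k\le l$ and dividing by $J^2$, we get $\E\sum_{i,j}Q(x_i,x_j)^2\le C\rho_0^2/J$. The terms $i=j$ are included, so this bounds the first two sums in $U$.\fin

{\bf Proof of theorem \ref{dens}.}---

{\bf First step.} Let $t=J^{1/4}/\rho_0$ and $I=\,]x-t,x+t[$. For $r$ large, $t\le t_J/2$, so that $\xi=1$ on $I$. Let $\varphi$ be a $C^1$ function with compact support in $I$. Apply lemma \ref{ibp} with $F=\sum_i\varphi(x_i)$. By the Cauchy-Schwarz inequality, (\ref{count}) and lemma \ref{mw},
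$$\Big|\int_I\varphi'(y)h(y)\,dy\Big|=|\E(FA_\xi)|\le\|\varphi\|_\infty\|N(t)\|_2\|A_\xi\|_2\le C\rho_0J^{-1/4}\|\varphi\|_\infty .$$
So the continuous function $h$ varies by at most $C\rho_0J^{-1/4}$ on $I$. By lemma \ref{geo}(4), $\rho$ varies on $I$ by at most $C\rho_0t/d=C\rho_0J^{1/4}/r$. By theorem \ref{main}, the average of $h-\rho$ over $I$ is $O(1/t)=O(\rho_0J^{-1/4})$. Since $J\asymp\log r$, assertion (1) follows.

{\bf Second step.} Put $\e=(\log r)^{-1/4}$. For $|y-x|\le d/2$ we have $\rho(y)\asymp\rho_0$ and $r(y)\asymp r$. If $r$ is large, the first step gives $|h(y)-\rho(y)|\le C\e\rho_0$ for these $y$. Since $\EE$ is bounded and $\e\rho_0d=\e r\ge2$, we obtain, for all real $y$,
$$|\EE(y)-\EE(x)|\le C\min\big(1,\e\rho_0|y-x|\big)\le C\big(\e\rho_0|y-x|\big)^{1/2}.$$
By (\ref{poisson}), $|\Phi(x+i\eta)-\EE(x)|\le C(\e\rho_0\eta)^{1/2}$.

For $\eta\le d/2$, formulas (\ref{Lprime}), (\ref{uprime}) and lemma \ref{geo}(4) show that $|L'(x+i\eta)|\le C/d$. With proposition \ref{mean} we get
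$$\Big|\EE(x)-\frac1\pi\im L(x+i0)\Big|\le C\Big((\e\rho_0\eta)^{1/2}+\frac1{\rho_0\eta}+\frac\eta d\Big).$$
For $\rho_0\eta=\e^{-1/3}$ the right side is $O(\e^{1/3})$. At the point $x$ we have $u=\sqrt{2n}\cos\theta$ and $s=i\sqrt{2n}\sin\theta$, and $u=x>0$ if $\delta\ne0$. Hence
$$\im L(x+i0)=\frac\gamma2\Big(\theta-\frac\pi2\Big)+\delta\theta ,$$
which proves (2).

{\bf Third step.} The function $\pi^2\rho(x)^2=2n+2m-x^2-m^2/x^2$ is concave on $]a,b[$, and therefore so is $\rho$. If $a<y\le x\le(a+b)/2$, concavity gives $\rho(y)\le2\rho(x)$, so that $\int_a^x\rho\le2r(x)$. The same holds at the end $b$. Consequently the set of $x\in\,]a,b[$ with $r(x)\le\sqrt n$ has $\rho$-mass at most $4\sqrt n$. On the rest of $]a,b[$ assertion (1) applies when $n$ is large. Since $h$ and $\rho$ are even and both have mass $n$,
$$\frac1n\int_\R|h-\rho|=\frac4n\int_a^b(\rho-h)_+\le\frac{16}{\sqrt n}+\frac C{(\log n)^{1/4}}.$$
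For bounded $n$ it suffices to enlarge $C_\beta$. This proves (3).\fin

\begin{thebibliography}{99}
\bibitem{BKM} J. Baslingker, M. Krishnapur, M. Madiman, \emph{Log-concavity in one-dimensional Coulomb gases and related ensembles}, arXiv:2412.15116.
\bibitem{BG} G. Borot, A. Guionnet, \emph{Asymptotic expansion of matrix models in the multi-cut regime}, Forum Math. Sigma 12 (2024).
\bibitem{B1} M. Bouali, \emph{Generalized Gaussian random unitary matrices ensemble}, arXiv preprint, September 2014.
\bibitem{B2} M. Bouali, \emph{Generalized $\beta$-Gaussian ensemble. Equilibrium measure method}, arXiv:1409.0126.
\bibitem{BMP} P. Bourgade, K. Mody, M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. 390 (2022), 1017--1079.
\bibitem{BL} H. J. Brascamp, E. H. Lieb, \emph{On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976), 366--389.
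\bibitem{DE} I. Dumitriu, A. Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys. 43 (2002), 5830--5847.
\bibitem{DLP} C. Dworaczek Guera, G. Lambert, L. Peilen, \emph{Mesoscopic transition for $\beta$-ensembles at intermediary temperature}, arXiv:2609.25301.
\bibitem{GT} F. G\"otze, A. Tikhomirov, \emph{The rate of convergence for spectra of GUE and LUE matrix ensembles}, Cent. Eur. J. Math. 3 (2005), 666--704.
\bibitem{J} K. Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. 91 (1998), 151--204.
\bibitem{KR} S. Karlin, Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions}, J. Multivariate Anal. 10 (1980), 467--498.
\bibitem{Li} Y. Li, \emph{Rigidity of eigenvalues for $\beta$ ensemble in multi-cut regime}, arXiv:1611.06603.
\bibitem{Me} N. D. Mermin, \emph{Crystalline order in two dimensions}, Phys. Rev. 176 (1968), 250--254.
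\bibitem{NV} J. Najnudel, B. Vir\'ag, \emph{Uniform point variance bounds in classical beta ensembles}, arXiv:1904.00858.
\bibitem{N} A. Nikeghbali, \emph{Independent random variables, individual eigenvalues and spacings in beta ensembles}, arXiv:2612.45702.
\bibitem{Pl} \AA. Pleijel, \emph{On a theorem by P. Malliavin}, Israel J. Math. 1 (1963), 166--168.
\bibitem{S} M. Shcherbina, \emph{Fluctuations of linear eigenvalue statistics of $\beta$ matrix models in the multi-cut regime}, J. Stat. Phys. 151 (2013), 1004--1034.
\bibitem{Tr} K. D. Trinh, \emph{Global spectrum fluctuations for Gaussian beta ensembles: a martingale approach}, arXiv:1710.03921.
\bibitem{W} E. P. Wigner, \emph{Characteristic vectors of bordered matrices with infinite dimensions}, Ann. of Math. 62 (1955), 548--564.
\bibitem{Z} A. Zhang, \emph{Almost-optimal CLT for G$\beta$E via Lorentzian polynomials}, arXiv:2610.24211.
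\end{thebibliography}

\end{document}
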